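# A SQUARE-ROOT LAW FOR THE ENTRYWISE ACCURACY OF M-MATRIX ALGEBRAIC RICCATI EQUATIONS GIVEN BY TRIPLETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang, and Li measure the entrywise relative error of their alternating-directional doubling algorithm (ADDA) against $\gamma u$, where $\gamma$ is the entrywise condition number of a noncritical M-matrix algebraic Riccati equation and $u$ is the unit roundoff. We study how far this target can be lowered when the M-matrix, of order $N$, is given by a triplet representation. In the standard model of rounded arithmetic, every algorithm has worst-case error at least $\min\{1,u\sqrt{N\gamma_0}\}/300$ on the equations with $\gamma\le\gamma_0$, even if the data are exact; here $N\ge4$ and $\gamma_0\ge128N$. Conversely, the rounding error after $k$ steps of the triplet-based ADDA, with parameters at least twice the optimal ones, is $O(N^8(k+1)^2\sqrt\gamma\,u)$, provided $N^{12}(k+1)^2\gamma u$ is below an absolute constant. In this range, and up to factors polynomial in $N$ and $k$, the exponent of $\gamma$ can therefore be lowered from $1$ to $1/2$ and no further.

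**Key words.** matrix Riccati equation, M-matrix, doubling algorithm, triplet representation, entrywise accuracy, lower bound

**AMS subject classifications.** 15A24, 65F45, 65G50, 60J22

## 1. Introduction.

We consider the *M-matrix algebraic Riccati equation* (MARE)

$$XDX-AX-XB+C=0,\qquad W=\begin{pmatrix}B&-D\\-C&A\end{pmatrix},\tag{1.1}$$

where $B$ is $m\times m$, $A$ is $n\times n$, and $W$, of order $N=m+n$, is an M-matrix that is either nonsingular or irreducible and singular. The solution of interest is the minimal nonnegative one, $\Phi$ [8]. Its entries often differ by many orders of magnitude, and one wants each of them with small relative error.

The matrices $A-\Phi D$ and $B-D\Phi$ are M-matrices, and the equation is called *critical* if both are singular. Let $A_d$ and $B_d$ be the diagonal parts of $A$ and $B$. For a noncritical equation, define $\Upsilon$ and $\gamma$ by

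$$(A-\Phi D)\Upsilon+\Upsilon(B-D\Phi)=A_d\Phi+\Phi B_d,\qquad\gamma=\max_{\Phi_{ij}>0}\Upsilon_{ij}/\Phi_{ij}.\tag{1.2}$$

Xue, Xu, and Li [16] showed that $0\le\Upsilon\le\gamma\Phi$. They also showed that relative changes of size $\varepsilon$ in the entries of $W$ that keep it an M-matrix change those of $\Phi$ by at most $2\gamma\varepsilon+O(\varepsilon^2)$ in relative terms. On this basis Wang, Wang, and Li [14, section 7] call an error of order $\gamma u$ the *deserved* accuracy, and they report experiments in which ADDA reaches it.

In applications, $W$ usually comes with a *triplet representation*: its off-diagonal entries, a vector $w>0$, and the vector $Ww\ge0$. Nguyen and Poloni [12] and Xue and Li [15] found how to carry such a representation through ADDA, and their method is the one in current software [10]. The rounding error bound in [12] grows like $1/(1-r)$, where $r$ is the convergence rate of ADDA. This factor can be of order $\gamma$, or much larger. For the inverse of an M-matrix, a triplet removes the condition number from the error altogether [2, 3]. We ask how much of $\gamma$ it removes for a MARE.

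The answer has two parts.

1. In the standard model of rounded arithmetic, no algorithm can guarantee an error of smaller order than $\min\{1,u\sqrt{N\gamma}\}$, for $N\ge4$ and $\gamma\ge128N$. This holds with exact data and unlimited running time (Theorem 3.2).
2. With parameters at least twice the optimal ones, the rounding error of the algorithm of [12, 15] is at most $\sqrt\gamma\,u$ times a polynomial in $N$ and the number of steps, as long as $\gamma u$ is smaller than the reciprocal of another such polynomial (Theorem 5.1).

The second part rests on a perturbation theorem. It implies that the condition number of $\Phi$ with respect to the triplet is $O(N^5\sqrt\gamma)$ for every noncritical MARE (Corollary 4.7). Earlier work on structured perturbations gives normwise bounds [9] and formulas for derivatives [1, 6]. We know of no earlier bound in terms of $\sqrt\gamma$.

A diagonal similarity turns $w$ into the vector $\mathbf 1$ of all ones without changing $\gamma$ or any entrywise relative error. Unless stated otherwise, we therefore assume that

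$$\text{(1.1) is a noncritical MARE with }C\ne0\text{ and }v:=W\mathbf1\ge0.\tag{1.3}$$

Then (1.2) gives $\Upsilon\ge\Phi\neq0$, so $\gamma\ge1$. The *data* of an M-matrix with nonnegative row sums are those row sums and the moduli of its off-diagonal entries.

Section 2 contains the model of arithmetic and two lemmas. Section 3 proves the lower bound. Section 4 develops the perturbation theory, and section 5 applies it to ADDA. Section 6 compares the result with existing bounds, and section 7 concludes.

**Notation.** Inequalities and absolute values of matrices are entrywise, and $x_+=\max\{x,0\}$. For nonnegative matrices, $\operatorname{dist}(U,V)$ is the least $\varepsilon\geq0$ with $e^{-\varepsilon}U\le V\le e^{\varepsilon}U$. The letter $c$ denotes a positive absolute constant that may change between occurrences. We put

$$\Lambda(x)=\min\{N^8,\ 1+\log(1/x)\}\quad(0<x\le1),\qquad\Lambda(0)=N^8.$$

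## 2. Preliminary results.

In the *standard model*, each operation $+,-,\times,/,\sqrt{\ }$ returns

$$(\text{exact result})\cdot(1+\delta),\qquad|\delta|\le u\le1/2.\tag{2.1}$$

Nothing else is known about $\delta$, and there is no underflow or overflow. Copying, negation, and comparison are exact.

**LEMMA 2.1** (see [2, 3, 10]). *Let $M$ be a nonsingular M-matrix of order at most $N$ with $M\mathbf1\ge0$.*

(a) *If the data of $\widetilde M$ are within distance $\varepsilon$ of those of $M$, then $\widetilde M$ is nonsingular and $\operatorname{dist}(M^{-1},\widetilde M^{-1})\le(2N-1)\varepsilon$.*

(b) *From the data of $M$ and a vector $b\ge0$, the GTH-like algorithm computes a vector within distance $cN^3u$ of $M^{-1}b$.*

Part (b) is usually stated to first order. The usual induction, which goes back to O'Cinneide [13], gives the form above. Indeed, each elimination step computes the data and right-hand side of the reduced system within distance $cNu$. By (a), this moves the solution by at most $cN^2u$, and back substitution adds $cNu$.

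The next lemma compares a sum with its weak-type counterpart. Its constant does not depend on how close the spectral radii are to $1$.

**LEMMA 2.2.** *Let $U\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{m\times m}$ be nonnegative with spectral radii less than $1$. Let $g(y)=p^{\rm T}U^yq$ and $h(y)=p'^{\rm T}V^yq'$, where $p,q,p',q'$ are nonnegative vectors. Then*

$$\sum_{y\ge0}g(y)h(y)\le4N^6\,\sup_{\lambda>0}\ \lambda\sum_{y:\,h(y)\ge\lambda}g(y).$$

*Proof.* Put $d=mn$ and $\mathcal T=U\otimes V$. Then $g(y)h(y)$ is the total weight of the walks of length $y$ on $d$ vertices, with edge weights $\mathcal T$, initial weights $p\otimes p'$, and final weights $q\otimes q'$. For a vertex set $S$, let $R^S=(I-\mathcal T_S)^{-1}$, where $\mathcal T_S$ is the principal submatrix on $S$.

Starting from all vertices, repeatedly delete from the current set $S$ a vertex $s$ that maximizes $R^S_{ss}$. Every walk stays in $S$ and visits $s$ for exactly one of these $d$ pairs $(S,s)$. Fix the pair whose class of walks has the largest weight $w$. Thus $w\ge d^{-1}\sum_y g(y)h(y)$, and we may assume $w>0$. Put $\varrho=R^S_{ss}$.

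Among the walks in $S$ from $x$ to $x'$, the weighted mean number of visits to a vertex $e$ is

$$R^S_{xe}R^S_{ex'}/R^S_{xx'}\le R^S_{ee}\le\varrho .$$

The first inequality follows by splitting at the first visit to $e$. These walks therefore have at most $d\varrho$ vertices on average, counted with multiplicity. The same holds in $S\setminus\{s\}$.

Split each walk of our class at its first visit to $s$. The preceding bound shows that $y+1$ has mean at most $2d\varrho$ over the class. At least half of the weight thus has $y+1\le4d\varrho$, and some length $y_0$ carries weight at least $w/(8d\varrho)$.

Next let $\nu_\ell=(\mathcal T_S^\ell)_{ss}$. These numbers sum to $\varrho$, and $\ell+1$ has mean at most $d\varrho$ with respect to them. The terms with $\ell+1\le2d\varrho$ sum to at least $\varrho/2$. Among them, those smaller than $1/(8d)$ sum to at most $\varrho/4$. Hence

$$\sum_{\ell:\,\nu_\ell\ge1/(8d)}\nu_\ell\ge\varrho/4.$$

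Write $s=(a,b)$. Let $g_0$ be the part of $g(y_0)$ due to walks through $a$, and $h_0$ the part of $h(y_0)$ due to walks through $b$. Then $g_0h_0\ge w/(8d\varrho)$. Inserting a closed walk at the first visit to $a$, or to $b$, gives

$$g(y_0+\ell)\ge g_0(U^\ell)_{aa}\ge g_0\nu_\ell,\qquad h(y_0+\ell)\ge h_0(V^\ell)_{bb}\ge h_0\nu_\ell.$$

Here we used $\nu_\ell\le(U^\ell)_{aa}(V^\ell)_{bb}$, where both factors are at most $1$ because the spectral radii are. With $\lambda=h_0/(8d)$, the supremum in the lemma is at least $g_0h_0\varrho/(32d)\ge w/(256d^2)$. Finally, $256d^3\le4N^6$. ∎

## 3. A lower bound for every algorithm.

An *algorithm* is a deterministic program whose real registers initially hold the data and finitely many constants. It uses the operations of the standard model, may branch and loop, and returns the contents of some registers. It may depend on $m$, $n$, $u$, and a given upper bound for $\gamma$. A run that breaks down or does not halt has infinite error.

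Demmel, Dumitriu, Holtz, and Koev [5] proved impossibility results for polynomial evaluation in models of this kind, for example for $x+y+z$. Our argument is in that spirit. We first construct the hard equations.

Let $p\ge1$ and $0\le\varepsilon\le\tau\le1/4$ with $\tau>0$. Let $J$ be the $p\times p$ upper bidiagonal matrix with diagonal $(2,\dots,2,1)$ and superdiagonal entries $-1$. Define $W_\varepsilon$, with $n=1$ and $m=p+2$, by

$$\begin{aligned}A&=1+\tau^2,&C&=(\tfrac12,\tfrac12,\tau^2,0,\dots,0),\\B&=\operatorname{diag}\big((1+\varepsilon)I_2,\ \tau^2J\big),&D&=(1+\varepsilon,1+\varepsilon,\tau^2,\dots,\tau^2)^{\rm T}.\end{aligned}\tag{3.1}$$

This matrix is irreducible, and $W_\varepsilon\mathbf1=0$. Let $\phi(\varepsilon)$ be the last entry of the corresponding $\Phi$.

**LEMMA 3.1.** *The equation defined by (3.1) is noncritical, and*

$$\Phi\mathbf1=1,\qquad\gamma\le\frac{8p}{\tau^2},\qquad\frac{\phi(\varepsilon)}{\phi(0)}\ge1+\frac{p\varepsilon}{4\tau}.$$

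*Proof.* The scalar $s=A-\Phi D$ is nonnegative, and (1.1) reads $\Phi=C(sI+B)^{-1}$. Substituting this into $s=A-\Phi D$ gives

$$s=\frac{s}{s+1+\varepsilon}+\frac{s\tau^2}{s+\tau^2}.$$

So either $s=0$ or $s^2+\varepsilon s=\tau^2$. Both nonnegative roots yield nonnegative solutions of (1.1), and the larger root yields the smaller solution. Consequently

$$s=\sqrt{\tau^2+\varepsilon^2/4}-\varepsilon/2\in[\tau/2,\ \tau-3\varepsilon/8].$$

In particular the equation is noncritical, and $\Phi\mathbf1=1/(s+1+\varepsilon)+\tau^2/(s+\tau^2)=1$. Also,

$$\phi(\varepsilon)=\frac{\tau^{2p}}{(s+2\tau^2)^{p-1}(s+\tau^2)}.$$

At $\varepsilon=0$ we have $s=\tau$. Since $\tau+2\tau^2\le3\tau/2$, it follows that $\phi(\varepsilon)/\phi(0)\ge(1+\varepsilon/(4\tau))^p$. This proves the last claim.

To bound $\gamma$, put $y=\Upsilon D$ and rewrite (1.2) as

$$\Upsilon=\Phi\,[(A+y)I+B_d]\,(sI+B)^{-1}.\tag{3.2}$$

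Since $D=B\mathbf1$, the vector $q=(sI+B)^{-1}D=\mathbf1-s(sI+B)^{-1}\mathbf1$ lies between $0$ and $\mathbf1$. Multiplying (3.2) by $D$ gives $y(1-\Phi q)\le A+\max_jB_{jj}\le7/3$. On the other hand,

$$1-\Phi q=\frac{s}{(s+1+\varepsilon)^2}+\frac{s\tau^2}{(s+\tau^2)^2}=\frac{s+\tau^2/s}{(s+1+\varepsilon)^2}\ge\frac{8\tau}9.$$

Hence $A+y+B_{jj}\le4/\tau$ for all $j$. Each entry of $C(sI+B)^{-1}$ is a constant divided by at most $p$ factors $s+B_{jj}$. Differentiating in $s$ therefore gives $\Phi(sI+B)^{-1}\le(p/s)\Phi$. Now (3.2) yields $\Upsilon\le8p\tau^{-2}\Phi$. ∎

**THEOREM 3.2.** *Let $N\ge4$ and $\gamma_0\ge128N$. For every algorithm, there is a noncritical MARE with $W$ irreducible of order $N$, $W\mathbf1=0$, and $\gamma\le\gamma_0$ that has the following property. For some run on the exact data that obeys (2.1), the output $\widehat\Phi$ satisfies*

$$\max_{i,j}\frac{|\widehat\Phi_{ij}-\Phi_{ij}|}{\Phi_{ij}}\ge\frac1{300}\min\big\{1,\ u\sqrt{N\gamma_0}\big\}.$$

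*Proof.* Take $p=N-3$, $\tau=\sqrt{8p/\gamma_0}\le1/4$, and $\varepsilon=\min\{u/5,\tau/p\}$. Let $\mu\ge2$ exceed the moduli of all constants of the algorithm. Multiplying $W$ by a positive scalar changes neither $\Phi$ nor $\gamma$, so both $2\mu W_0$ and $2\mu W_\varepsilon$ have $\gamma\le\gamma_0$.

Let $\varphi$ be the continuous odd function with slope $1$ on $[-\mu,\mu]$ and slope $1+2\varepsilon$ elsewhere. It fixes every constant of the algorithm. It also maps the data $0,\,2\mu\tau^2,\,\mu,\,2\mu$ of $2\mu W_0$ to the corresponding data of $2\mu W_\varepsilon$.

All difference quotients of $\varphi$ lie in $[1,1+2\varepsilon]$. Hence $\varphi(x)$ and $\varphi(x)\pm\varphi(y)$ equal $x$ and $x\pm y$, respectively, times factors in that interval. Since $(1+2\varepsilon)^2\le1+u$, we obtain

$$\varphi(x\circ y)=\big(\varphi(x)\circ\varphi(y)\big)(1+\delta),\qquad|\delta|\le u,\tag{3.3}$$

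for $\circ\in\{+,-,\times,/\}$, and likewise for square roots. Moreover, $\varphi$ preserves comparisons and commutes with negation.

Run the algorithm on $2\mu W_0$ with every $\delta=0$, and let $x$ be the last entry of its output. If the run fails or $|x|>\mu$, we are done, because $\phi(0)\le1$. Otherwise apply $\varphi$ to every register at every moment of the run. By (3.3), the result is a run on $2\mu W_\varepsilon$ that obeys (2.1), and it returns $\varphi(x)=x$.

The same number is thus returned for $\phi(0)$ and for $\phi(\varepsilon)$. By Lemma 3.1 and $p\ge N/4$, their ratio is at least $1+\zeta$, where

$$\frac14\ge\zeta:=\frac{p\varepsilon}{4\tau}\ge\min\Big\{\frac14,\ \frac{u\sqrt{N\gamma_0}}{114}\Big\}.$$

One of the two relative errors is at least $\zeta/(2+\zeta)\ge4\zeta/9$. ∎

*Remark* 3.1. The theorem concerns what can be guaranteed from (2.1). It does not exclude simulating higher precision on exactly representable data by using further properties of IEEE arithmetic. If the data themselves carry relative errors up to $u$, the pair $W_0,W_\varepsilon$ gives the same lower bound whatever arithmetic is used.

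## 4. Perturbations that preserve row sums.

### 4.1. Framework.

We work with nonnegative $N\times(N+1)$ matrices

$$P=\begin{pmatrix}E&Y&e\\X&F&f\end{pmatrix},\qquad E\in\mathbb R^{m\times m},\quad F\in\mathbb R^{n\times n},$$

whose last column is given the index $0$. We call $P$ an *array* if $P\mathbf1=\mathbf1$.

Suppose all $P_{aa}>0$. Let $M_1$ and $M_2$ have the off-diagonal entries of $-YX$ and $-XY$, respectively, and the row sums

$$M_1\mathbf1=(E,\ YF,\ e+Yf)\mathbf1,\qquad M_2\mathbf1=(XE,\ F,\ f+Xe)\mathbf1.$$

These row sums are positive, so $M_1$ and $M_2$ are nonsingular M-matrices. Define

$$\mathscr D(P)=\begin{pmatrix}(0,\ Y,\ e)+EM_1^{-1}(E,\ YF,\ e+Yf)\\(X,\ 0,\ f)+FM_2^{-1}(XE,\ F,\ f+Xe)\end{pmatrix}.\tag{4.1}$$

This matrix again has a positive diagonal. Whether or not $P$ is an array, the definition gives

$$\mathscr D(P)\mathbf1=P\mathbf1.\tag{4.2}$$

For an array, $M_1=I-YX$ and $M_2=I-XY$, so (4.1) is the usual doubling step.

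**ALGORITHM 4.1.** Triplet-based ADDA [12, 15].

1. Choose $\alpha\ge2\max_iA_{ii}$ and $\beta\ge2\max_jB_{jj}$. Put $\Delta=\operatorname{diag}(\alpha I_m,\beta I_n)$ and $\Delta'=\operatorname{diag}(\beta I_m,\alpha I_n)$.
2. Compute $P_0=\Delta(W+\Delta)^{-1}\big(I-W\Delta'^{-1},\ (\alpha^{-1}+\beta^{-1})v\big)$.
3. For $k=0,1,\dots$, compute $P_{k+1}=\mathscr D(P_k)$.

All linear systems are solved from their data by the GTH-like algorithm. The approximation to $\Phi$ is the block $X_k$ of $P_k$.

The matrix $P_0$ is an array with positive diagonal. Its first $N$ columns are the initial matrices of [14], with $E_0$ and $F_0$ multiplied by $-\alpha/\beta$ and $-\beta/\alpha$. This scaling does not affect any $X_k$. The factor $2$ in step 1 is a safety factor of the kind proposed in [14, Remark 3.1].

We use the interpretation of doubling by a quasi-birth-and-death process [4, 11]. Call the indices $1,\dots,m$ *down phases* and the indices $m+1,\dots,N$ *up phases*. An array defines a Markov chain on pairs (level, phase). From phase $a$, the chain is killed with probability $P_{a0}$ and moves to phase $b$ with probability $P_{ab}$. On such a move, the level rises by one if $b$ is up and falls by one if $b$ is down. The chain stops at level $0$.

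For $i$ up and $j$ down, let $\Omega_{ij}$ be the set of paths from $(1,i)$ that stop at $(0,j)$. Let $\pi(\omega)$ be the probability of the path $\omega$, and put

$$G_{ij}(P)=\sum_{\omega\in\Omega_{ij}}\pi(\omega).$$

We write $G^{[H]}(P)$ for the corresponding sums over paths whose level never exceeds $H$. Thus $G^{[1]}(P)=X$. From now on, a sum without a range runs over the paths of positive probability in a fixed $\Omega_{ij}$.

Give the transition $a\to b$ the *cost*

$$\kappa_{ab}=1\quad(b\ne a),\qquad\kappa_{aa}=1-P_{aa},\tag{4.3}$$

and let $T(\omega)\ge1$ be the total cost of $\omega$. We say that $P$ is *$(t,\Gamma)$-bounded* if

$$\sum\pi\,Te^{tT}\le\Gamma\,G_{ij}(P)\qquad\text{for all }i,j.$$

**LEMMA 4.1.** *Let $P$ be an array with positive diagonal. Then $G^{[H]}(\mathscr D(P))=G^{[2H]}(P)$ and $G(\mathscr D(P))=G(P)$. If $P$ is $(t,\Gamma)$-bounded with $t\ge0$, so is $\mathscr D(P)$.*

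*Proof.* Group the levels into pairs $\{1,2\},\{3,4\},\dots$, and observe the chain at the start and whenever it leaves its current pair. Expanding $(I-YX)^{-1}$ and $(I-XY)^{-1}$ in (4.1) shows that the observed chain has the array $\mathscr D(P)$. This proves the identities.

Each observed transition has cost at most $1$ and stands for a segment of the original path. If the segment contains a change of phase, its cost is at least $1$. Otherwise it is $a\to a\to a$, and its cost is

$$2(1-P_{aa})\ge1-P_{aa}^2\ge1-\mathscr D(P)_{aa}.$$

So observation never increases the cost of a path. ∎

In particular, $X_k=G^{[2^k]}(P_0)$. The next lemma connects the costs with $\gamma$.

**LEMMA 4.2.** *We have $G(P_0)=\Phi$, and this also holds for a critical equation. Under (1.3), $P_0$ is $(1/(24\gamma^2),\,6\gamma)$-bounded.*

*Proof.* Write $W=W_d-W_o$ with $W_d$ its diagonal part, and split $A$ and $B$ in the same way. Put $W(z)=(2-z)W_d-zW_o$ and $\mathcal J(X)=A_dX+XB_d$. The Riccati equation of $W(z)$ is $X=z\,\mathcal F(X)$, where

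$$\mathcal F(X)=\tfrac12X+\tfrac12\mathcal J^{-1}(C+A_oX+XB_o+XDX).$$

Iteration from $X=0$ produces a power series $\Phi(z)$ with nonnegative coefficients. By monotone convergence, $\Phi(z)$ is the minimal nonnegative solution for $0<z\le1$. For any $z>0$, it is bounded by every $\overline X\ge0$ that satisfies $z\mathcal F(\overline X)\le\overline X$.

Form $P_0(z)$ from $W(z)$ with the same $\alpha,\beta$. With $L=(\Delta+(2-z)W_d)^{-1}$, its first $N$ columns are

$$\Delta\sum_{r\ge0}(zLW_o)^rL\,\big[I-(2-z)W_d\Delta'^{-1}+zW_o\Delta'^{-1}\big].\tag{4.4}$$

Since $2W_d\le\Delta'$, every term is a power series in $z$ with nonnegative coefficients. So is each path weight $\pi(\omega;z)$. For $0<z<1$, $W(z)$ is a nonsingular M-matrix for which $\alpha,\beta$ are admissible, and ADDA converges [14, Theorems 2.3 and 3.4]. By Lemma 4.1,

$$\sum\pi(\omega;z)=\Phi_{ij}(z)$$

on $(0,1)$, and hence as power series. Taking $z=1$ proves the first claim.

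Each term of (4.4) that contains $W_o$ has logarithmic derivative at least $1$ at $z=1$. The remaining term is diagonal, with entries

$$p_a(z)=\frac{1-(2-z)x}{1+(2-z)y},\qquad x=\frac{W_{aa}}{\Delta'_{aa}},\quad y=\frac{W_{aa}}{\Delta_{aa}}.$$

These satisfy

$$\frac{p_a'(1)}{p_a(1)}=\frac x{1-x}+\frac y{1+y}\ge1-p_a(1)\ge\kappa_{aa}.$$

Thus $\pi(\omega;z)$ has logarithmic derivative at least $T(\omega)$ at $z=1$. Jensen's inequality, applied to its coefficients, gives

$$\sum\pi\,z^T\le\Phi_{ij}(z)\qquad(z\ge1).\tag{4.5}$$

Now take $\lambda=1/(2\gamma^2)$ and $\overline X=\Phi+\lambda\Upsilon\le(1+\frac1{2\gamma})\Phi\le\frac32\Phi$. By (1.1), $\Upsilon D\Upsilon\le\gamma^2\Phi D\Phi\le\gamma^2\mathcal J(\Phi)$. Together with (1.2), this gives

$$\mathcal F(\overline X)=\overline X-\frac\lambda2\Phi+\frac{\lambda^2}2\mathcal J^{-1}(\Upsilon D\Upsilon)\le\overline X-\frac{\Phi}{8\gamma^2}\le\Big(1-\frac1{12\gamma^2}\Big)\overline X.$$

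Hence $\Phi(e^{2t})\le\overline X$ for $t=1/(24\gamma^2)$. By (4.5), $\sum\pi\,(e^{2tT}-1)\le\Phi_{ij}/(2\gamma)$. Since $e^{2x}-1\ge2xe^x$ for $x\ge0$, we conclude that $\sum\pi\,Te^{tT}\le6\gamma\Phi_{ij}$. ∎

### 4.2. Analysis.

A relative perturbation of size $\varepsilon$ can change $\log\pi(\omega)$ by about $\varepsilon T$. When row sums are preserved, the first-order contributions of the steps have mean zero, which suggests $\varepsilon\sqrt T$ instead. The difficulty is that we condition on $\Omega_{ij}$, whose probability may be arbitrarily small. The next two lemmas give estimates that do not involve this probability. Put

$$K=6(2N)^8.$$

**LEMMA 4.3.** *Let $P$ be any array, and let $T$ be formed from any costs $\kappa_{ab}\in[0,1]$. For $0<t\le1$ and $\nu\in\{0,1\}$,*

$$\sum\pi\,T^{\nu+1}e^{-tT}\le\frac Kt\sum\pi\,T^\nu e^{-tT}.$$

*Proof.* Let $Q$ be an array with $Q_{a0}>0$ and path probabilities $\pi_Q$. Let $n_{ab}(\omega)$ count the transitions $a\to b$ in $\omega$. We first show that

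$$\sum\pi_Q\,n_{ab}\le4N^6\Big(1+\frac{Q_{ab}}{Q_{a0}}\Big)G_{ij}(Q).\tag{4.6}$$

We may assume that all killing probabilities are positive. Otherwise, multiply the first $N$ columns by $z<1$, put the remainder in column $0$, and let $z\uparrow1$.

Let $R_{xx'}$ be the expected number of visits to $(1,x')$ from $(1,x)$, counting time zero. For up phases $x,x'$, put $U_{xx'}=\sum_eR_{xe}Q_{ex'}$. Splitting at the last visits to the levels $1,\dots,y$ shows that the expected number of visits to $(y+1,a)$ from $(1,i)$ is

$$g(y)=\sum_{x\text{ up}}(U^y)_{ix}R_{xa}.$$

The expected lifetime is finite and $R_{xx}\ge1$, so $\sum_yU^y$ converges.

For down phases $x,x'$, let $V_{xx'}$ be the probability of stopping at $(0,x')$ from $(1,x)$. The row sums of $V$ are less than $1$. After a transition $a\to b$ from level $y+1$, the probability of stopping at $(0,j)$ is

$$h(y)=\sum_{x\text{ down}}p_x(V^y)_{xj}.$$

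Here $p_x$ is the probability that the next arrival at level $y$ is in phase $x$; if $b$ is down, this arrival is the transition itself. The vector $p$ does not depend on $y$. By the Markov property, the left-hand side of (4.6) equals $Q_{ab}\sum_yg(y)h(y)$.

Fix $\lambda>0$. Call a transition $a\to b$ from level $y+1$ *good* if $h(y)\ge\lambda$. By the strong Markov property, a good transition occurs with probability at most $G_{ij}(Q)/\lambda$. Whenever a good transition is possible, it has probability $Q_{ab}$, while killing has probability $Q_{a0}$. From any state, the probability of a further good transition is therefore at most $Q_{ab}/(Q_{ab}+Q_{a0})$. So the expected number of good transitions satisfies

$$Q_{ab}\sum_{y:\,h(y)\ge\lambda}g(y)\le\Big(1+\frac{Q_{ab}}{Q_{a0}}\Big)\frac{G_{ij}(Q)}\lambda.$$

Lemma 2.2 now gives (4.6).

Take $Q_{ab}=P_{ab}e^{-t\kappa_{ab}}$ for $b\ge1$, with the remainder in column $0$. Then $\pi_Q=\pi e^{-tT}$ and $Q_{a0}\ge t\sum_{b\geq1}\kappa_{ab}Q_{ab}$. Multiply (4.6) by $\kappa_{ab}$ and sum over the pairs with $\kappa_{ab}Q_{ab}>0$. This proves the case $\nu=0$ with the constant $4N^6(N^2+N/t)\le6N^8/t$.

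For $\nu=1$, make an unmarked and a marked copy of every phase. Both copies move according to $P$ and have the same costs. An unmarked chain becomes marked on a transition $a\to b$ with probability $\eta\kappa_{ab}$, where $0<\eta<1$, and then stays marked. The lifts of $\omega$ that start unmarked and end marked have total probability

$$\pi(\omega)\Big(1-\prod_{a\to b\text{ in }\omega}(1-\eta\kappa_{ab})\Big).$$

After division by $\eta$, this is at most $\pi T$ and tends to $\pi T$ as $\eta\to0$. Apply the case $\nu=0$ to this array with $2N$ phases, and use dominated convergence. ∎

Now fix an array $P$, a pair $(i,j)$ with $G_{ij}(P)>0$, and a matrix $Z$ with $Z\mathbf1=0$ and $|Z|\le P$. Let $\pi_\theta$ be the path probabilities of the array $P+\theta Z$, and put $S_\theta=\partial_\theta\log\pi_\theta$. The cost $T$ is always formed from $P$ by (4.3).

Since $Z\mathbf1=0$, we have $|Z_{aa}|\le\min\{P_{aa},1-P_{aa}\}$. Hence $|Z_{ab}|/P_{ab}\le\min\{1,2\kappa_{ab}\}$ for every transition of positive probability. Using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, we obtain

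$$|S_0|\le2T,\qquad hS_0-2h^2T\le\log\frac{\pi_h}{\pi_0}\le hS_0\qquad(|h|\le\tfrac12),\tag{4.7}$$

$$|S_\theta|\le4T,\qquad hS_\theta-8h^2T\le\log\frac{\pi_{\theta+h}}{\pi_\theta}\qquad(|\theta|\le\tfrac12,\ |h|\le\tfrac14).\tag{4.8}$$

**LEMMA 4.4.** *For $0<h\le1/2$ and $\nu\in\{0,1\}$,*

$$\sum\pi_{\pm h}\,T^\nu e^{-4h^2T}\le e^{10K}\sum\pi_0\,T^\nu.$$

*Proof.* For $|\theta|\le1/2$ and $0<t\le1$, put $\psi(\theta,t)=\log\sum\pi_\theta T^\nu e^{-tT}$. Let $\langle\cdot\rangle_{\theta,t}$ denote the mean with respect to the terms of this sum. The function $\psi$ is finite and decreases in $t$. The bound $|S_\theta|\le4T$ and the factor $e^{-tT}$ justify termwise differentiation, so $\partial_\theta\psi=\langle S_\theta\rangle_{\theta,t}$. Lemma 4.3, applied to $P+\theta Z$, gives $\langle T\rangle_{\theta,t}\le K/t$.

We claim that

$$|\partial_\theta\psi(\theta,4h^2)|\le10K/h\qquad(|\theta|\le h\le1/2).\tag{4.9}$$

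For $h>1/4$, the left-hand side is at most $4\langle T\rangle_{\theta,4h^2}\le K/h^2\le4K/h$.

Let $h\le1/4$, and suppose that (4.9) holds for $2h$. By (4.8) and Jensen's inequality,

$$\begin{aligned}\psi(\theta\pm h,16h^2)-\psi(\theta,4h^2)&\ge\pm h\,\partial_\theta\psi(\theta,4h^2)-20h^2\langle T\rangle_{\theta,4h^2}\\&\ge\pm h\,\partial_\theta\psi(\theta,4h^2)-5K.\end{aligned}$$

The left-hand side is at most $\psi(\theta\pm h,16h^2)-\psi(\theta,16h^2)$, which is at most $5K$ by (4.9) for $2h$. This proves (4.9) for $h$, and so for all $h$ by induction over dyadic intervals.

Integrating (4.9) gives $\psi(\pm h,4h^2)\le\psi(0,4h^2)+10K$, and the lemma follows. ∎

### 4.3. The square-root law.

The next lemma uses a change of measure and Jensen's inequality. For the logarithmic term in $\Lambda$, this is a familiar argument in the sensitivity analysis of rare events; see [7]. Lemma 4.4 is what lets us replace the logarithm by a function of $N$ alone.

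**LEMMA 4.5.** *Let $P$ and $\widetilde P$ be arrays with $|\widetilde P-P|\le\varepsilon P$, where $0<\varepsilon\le1/2$. Put $G=G_{ij}(P)$, and suppose that $\sum\pi T\le\Gamma G$. Then*

$$\sum(\pi-\widetilde\pi)_+\le c\,\varepsilon\sqrt{\Gamma\Lambda(G)}\;G.$$

*Proof.* We may assume $G>0$. The left-hand side is at most $G$, so we may also assume $\varepsilon^2\Gamma\le1$. Put $Z=(\widetilde P-P)/\varepsilon$ and $\lambda=1+\min\{10K,\log(1/G)\}$. Let $\langle\cdot\rangle$ be the mean with respect to $\pi/G$.

For $0<h\le1/2$, (4.7), Lemma 4.4, and $\sum\pi_{\pm h}\le1$ give

$$\big\langle e^{\pm hS_0-6h^2T}\big\rangle\le G^{-1}\sum\pi_{\pm h}e^{-4h^2T}\le e^{\lambda-1}.$$

Add the inequalities for the two signs and apply Jensen's inequality to get

$$h\langle|S_0|\rangle\le\lambda+6h^2\Gamma.$$

If $\lambda\le\Gamma$, the choice $h=\frac12\sqrt{\lambda/\Gamma}$ yields $\langle|S_0|\rangle\le5\sqrt{\lambda\Gamma}$. If $\lambda>\Gamma$, the same bound follows from $|S_0|\le2T$.

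By (4.7), $1-\widetilde\pi/\pi\le\varepsilon|S_0|+2\varepsilon^2T$. Hence $\sum(\pi-\widetilde\pi)_+\le7\varepsilon\sqrt{\lambda\Gamma}\,G$, and $\lambda\le c\Lambda(G)$. ∎

**THEOREM 4.6.** *There is an absolute constant $c_1$ with the following property. Let $P$ be a $(t,\Gamma)$-bounded array with $0<t\le1/4$ and $\Gamma\ge1$. Let $\widetilde P$ be an array with $\operatorname{dist}(P,\widetilde P)\le\varepsilon$, and suppose that*

$$\xi:=c_1N^8\varepsilon\,(t^{-1/2}+\Gamma)\le1.$$

(a) *$\widetilde P$ is $(te^{-\xi},\Gamma e^{\xi})$-bounded.*

(b) *For all $i,j$, with $G=G_{ij}(P)$,*

$$\sum|\widetilde\pi-\pi|\le c\,\varepsilon\sqrt{\Gamma\Lambda(G)}\;G.$$

*Proof.* We may assume $G>0$ and $\varepsilon>0$. Put $\widetilde G=G_{ij}(\widetilde P)$ and $\varepsilon'=2\varepsilon$. Then $|\widetilde P-P|$ is bounded by both $\varepsilon'P$ and $\varepsilon'\widetilde P$.

(a) Put $Z=(\widetilde P-P)/\varepsilon'$, $h=\sqrt t$, and $\eta=\varepsilon'/h$. For large $c_1$ we have $\eta\le1/14$. By (4.7),

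$$\log(\widetilde\pi/\pi)\le\eta hS_0\le\eta\log(\pi_h/\pi)+2\eta tT.$$

Equivalently,

$$\widetilde\pi\,e^{(1-7\eta)tT}\le\big(\pi e^{tT}\big)^{1-\eta}\big(\pi_he^{-4h^2T}\big)^\eta.$$

Multiply by $T$, sum, and apply Hölder's inequality and Lemma 4.4 with $\nu=1$. This gives

$$\sum\widetilde\pi\,Te^{(1-7\eta)tT}\le e^{10K\eta}\,\Gamma G.$$

By (4.7) and Jensen's inequality, $\widetilde G\ge e^{-3\varepsilon'\Gamma}G$. Also, $1-P_{aa}$ is the sum of the other entries of row $a$, so the cost formed from $\widetilde P$ is at most $(1+\eta)T$. Therefore $\widetilde P$ is bounded with the parameters

$$\frac{1-7\eta}{1+\eta}\,t\qquad\text{and}\qquad(1+\eta)\,e^{10K\eta+3\varepsilon'\Gamma}\,\Gamma.$$

This proves (a) when $c_1$ is large enough.

(b) Lemma 4.5 bounds $\sum(\pi-\widetilde\pi)_+$. If $\widetilde G\le G$, then $\sum(\widetilde\pi-\pi)_+$ is no larger, and we are done. Otherwise $\Lambda(\widetilde G)\le\Lambda(G)$. By (a), we may apply Lemma 4.5 with the two arrays exchanged, which gives

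$$\sum(\widetilde\pi-\pi)_+\le c\,\varepsilon\sqrt{\Gamma\Lambda(G)}\;\widetilde G.$$

For large $c_1$, the factor in front of $\widetilde G$ is at most $1/2$. Thus $\widetilde G\le2G$, and (b) follows. ∎

**COROLLARY 4.7.** *Assume (1.3), and let the data of $\widetilde W$ be within distance $\varepsilon$ of those of $W$. If $N^9\gamma\varepsilon$ is below a suitable absolute constant, then*

$$|\widetilde\Phi_{ij}-\Phi_{ij}|\le cN\varepsilon\sqrt{\gamma\Lambda(\Phi_{ij})}\;\Phi_{ij}\le cN^5\sqrt\gamma\,\varepsilon\,\Phi_{ij}\qquad\text{for all }i,j.$$

*Proof.* The data have the same zero pattern, so $\widetilde W$ also defines a MARE. Choose $\alpha,\beta$ that satisfy step 1 of Algorithm 4.1 for both matrices. By Lemma 2.1(a), $\operatorname{dist}(P_0,\widetilde P_0)\le cN\varepsilon$. Now apply Lemma 4.2 and Theorem 4.6(b). ∎

## 5. Rounding errors of ADDA.

Let $\widehat P_k$ and $\widehat X_k$ be the quantities computed by Algorithm 4.1 under (2.1), with conventional matrix multiplication.

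**THEOREM 5.1.** *There are absolute constants $c_0,c>0$ with the following property. Assume (1.3), $\alpha\ge2\max_iA_{ii}$, and $\beta\ge2\max_jB_{jj}$. If*

$$N^{12}(k+1)^2\gamma u\le c_0,\tag{5.1}$$

*then Algorithm 4.1 completes $k$ steps without breakdown, and for all $i,j$,*

$$|\widehat X_k-X_k|_{ij}\le cN^4(k+1)^2\sqrt{\gamma\Lambda(\Phi_{ij})}\;u\,\Phi_{ij}.\tag{5.2}$$

*In particular, $|\widehat X_k-X_k|\le cN^8(k+1)^2\sqrt\gamma\,u\,\Phi$.*

*Proof.* The only subtractions of numbers of equal sign are $1-W_{aa}/\Delta'_{aa}$ in step 2. Their exact results are at least $1/2$, so they are computed within distance $cNu$. All computed iterates therefore have positive diagonals, and there is no breakdown. Lemma 2.1 gives

$$\operatorname{dist}(\widehat P_0,P_0)\le cN^3u,\qquad\operatorname{dist}(\widehat P_{r+1},\mathscr D(\widehat P_r))\le cN^3u.\tag{5.3}$$

For nonnegative $P,P'$ with positive diagonals, it also gives

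$$\operatorname{dist}(\mathscr D(P),\mathscr D(P'))\le cN\operatorname{dist}(P,P').\tag{5.4}$$

Let $\overline P_r$ be the array obtained by dividing each row of $\widehat P_r$ by its sum. This normalization is used only in the proof. By (4.2) and (5.3), the errors in the row sums accumulate additively, so

$$\operatorname{dist}(\widehat P_r,\overline P_r)\le c(r+1)N^3u.\tag{5.5}$$

Put $Q_0=P_0$ and $Q_r=\mathscr D(\overline P_{r-1})$ for $r\ge1$, and let $\varepsilon_r=\operatorname{dist}(Q_r,\overline P_r)$. From (5.3)–(5.5) we obtain $\varepsilon_r\le c(r+1)N^4u$, whence

$$\sum_{r=0}^k\varepsilon_r\le c(k+1)^2N^4u.\tag{5.6}$$

We apply Theorem 4.6 to the pairs $(Q_r,\overline P_r)$ in turn, writing $\xi_r$ for its parameter $\xi$. By Lemma 4.2, $Q_0$ is $(1/(24\gamma^2),6\gamma)$-bounded. By Lemma 4.1, $Q_{r+1}$ inherits the parameters of $\overline P_r$. As long as the earlier $\xi_r$ sum to at most $1$, the current parameters satisfy

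$$t\ge\frac1{24e\gamma^2},\qquad\Gamma\le6e\gamma,\qquad t^{-1/2}+\Gamma\le25\gamma.$$

Then $\xi_r\le25c_1N^8\gamma\varepsilon_r$. By (5.1) and (5.6), these bounds sum to at most $1$ when $c_0$ is small. By induction, Theorem 4.6 applies for every $r\le k$, with $\Gamma\le6e\gamma$.

We have $G(Q_0)=\Phi$ and $G(Q_{r+1})=G(\overline P_r)$. By Theorem 4.6(b), passing from $Q_r$ to $\overline P_r$ changes each entry of $G$ by a relative amount at most $cN^4\sqrt\gamma\,\varepsilon_r$. For small $c_0$, all these matrices $G$ therefore lie between $\Phi/2$ and $2\Phi$.

The bound in Theorem 4.6(b) controls the change in the probability of every subset of $\Omega_{ij}$. In particular,

$$\big|G^{[2^{k-r}]}(\overline P_r)-G^{[2^{k-r}]}(Q_r)\big|_{ij}\le c\,\varepsilon_r\sqrt{\gamma\Lambda(\Phi_{ij})}\;\Phi_{ij}.$$

By Lemma 4.1, the differences on the left telescope over $r=0,\dots,k$ to

$$G^{[1]}(\overline P_k)-G^{[2^k]}(P_0)=\overline X_k-X_k.$$

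With (5.6), this proves (5.2) for $\overline X_k$. Finally, (5.5) and $\overline X_k\le2\Phi$ give $|\widehat X_k-\overline X_k|\le c(k+1)N^3u\,\Phi$. ∎

The total error is at most the sum of (5.2) and the truncation error $\Phi-X_k$, which tends to zero quadratically [14].

## 6. Comparisons with existing bounds.

The target $\gamma u$ of [14, 16] is appropriate when the diagonal entries of $W$ are independent, inexact data. Theorem 5.1 shows that it is too pessimistic in $\gamma$ when a triplet is available.

Nguyen and Poloni [12, Theorem 4.4 of the arXiv version] treat positive recurrent fluid queues. To first order in $u$, their bound for the entrywise relative rounding error has the form

$$O\Big(k+\frac{N^4\widetilde K_0}{1-r}\Big)\,u,\qquad\text{where }\ \Phi-X_k\le\widetilde K_0\,r^{2^k}\Phi.$$

The logarithmic form of (5.2) has the same power of $N$, and it replaces $\widetilde K_0/(1-r)$ by $(k+1)^2\sqrt{\gamma(1+\log(1/\Phi_{ij}))}$. In the nearly critical case of [14, Example 7.1], the tabulated values give $1/(1-r)\approx10^6$ and $\gamma\approx3\cdot10^6$, whereas $\sqrt\gamma\approx1.7\cdot10^3$.

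Condition (5.1) is restrictive in double precision unless $N$ is small. For a fixed equation and fixed $k$, however, it holds as $u\to0$. So (5.2) is valid as a first-order bound, in the sense of [12], for every equation satisfying (1.3).

The following example shows that $1/(1-r)$ is not bounded by any function of $\gamma$. It also shows that no bound like (5.2) holds for the original iteration, which does not carry the row sums along.

*Example* 6.1. Let $A=B=C=\operatorname{diag}(1,\tau)$ and $D=0$, with $0<\tau<1$. Then $\Phi=\Upsilon=I/2$ and $\gamma=1$. The optimal parameters are $\alpha=\beta=1$, and $r=(1-\tau)^2/(1+\tau)^2$.

Take $\tau=2^{-60}$, and evaluate the formulas [14, (4.2)] in IEEE double precision. The numbers $\tau\pm1$ round to $\pm1$, so the $(2,2)$ entries of $E_0$ and $F_0$ are both computed as $-1$. The computed $(2,2)$ entry of $X_k$ is then $2^{k+1}\tau$, which grows until it overflows. By Theorem 5.1, the rounding error of Algorithm 4.1 on the same equation is $O((k+1)^2u)$, uniformly in $\tau$, as long as (5.1) holds.

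## 7. Concluding remarks.

For a noncritical MARE given by a triplet, the worst-case entrywise error is governed by $\sqrt\gamma$. No algorithm can guarantee a smaller power of $\gamma$ in the standard model. The triplet-based ADDA attains this power under (5.1), up to factors polynomial in $N$ and $k$.

Two gaps remain. First, the lower bound contains the factor $\sqrt N$, while the upper bounds contain much higher powers of $N$ that we have not tried to minimize. Second, the lower bound leaves room for correct digits until $\gamma$ is of order $u^{-2}$, but our upper bound covers only $\gamma$ up to order $u^{-1}$. We have not determined whether ADDA obeys the square-root law between these two values.
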